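# Energy mean-payoff games with a large battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player mean-payoff games with one resource whose level is confined to $[0,B]$. The level can be changed by constants, reset to either end, and tested near both ends. We show that both players have optimal positional strategies that are periodic in the level between boundedly many thresholds. The bound on the period and on the number of thresholds depends neither on $B$ nor on the payoffs. For rational payoffs, we deduce that the value converges as $B\to\infty$ along every residue class modulo some integer. The limits are real algebraic numbers and can be computed exactly. Conversely, every real algebraic number is the limit value of such a game.

## 1 Introduction

Games on weighted graphs model a controller that must perform well against every environment. Two standard requirements are that a resource never runs out (an *energy* objective) and that the long-run average payoff is high (a *mean-payoff* objective). Bruyère, Hautem, Randour and Raskin [10] combined the two and placed the resulting decision problems in co-NP. In their games the battery is unbounded and cannot be tested. Optimal play may need infinite memory, because storing more and more energy makes the cost of switching between cycles negligible.

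An actual battery has a capacity $B$, and a system may behave differently when it is empty or full. For each $B$ we then have a finite mean-payoff game, with a value $\mathrm{val}(B)$. We ask how the value and the optimal strategies depend on $B$. Already in small examples, the optimal strategy switches at level about $\sqrt B$ or at an irrational fraction of $B$.

**Main contributions.** We prove three results for two-player games with one bounded resource.

- *Threshold strategies are optimal* (Theorem 12). Both players have optimal strategies that are periodic in the level on each of boundedly many intervals. One bound on the period and the number of intervals works for all capacities and all real payoffs.
- *The limits exist and are computable* (Theorem 13). For rational payoffs, one can compute an integer $P$ and real algebraic numbers $\lambda_0,\dots,\lambda_{P-1}$ such that $\mathrm{val}(B)=\lambda_{B\bmod P}+O(B^{-\gamma})$ for some $\gamma>0$.
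- *Every real algebraic number occurs as a limit* (Theorem 14), although the games are deterministic and turn-based and each $\mathrm{val}(B)$ is rational.

The main step is a structure theorem for translation-invariant max-plus inequalities on an interval (Theorem 3), whose bounds do not depend on the real constants in the inequalities. This independence is essential. We apply the theorem after subtracting $\mathrm{val}(B)$ from all payoffs, so the constants change with $B$. The proof uses compactness, and we obtain no explicit bound and no complexity estimate. We do not treat unbounded counters or several resources.

**Related work.** Energy games with upper bounds appear in [7, 16], and the effect of capacity on average-energy objectives is studied in [17]. The closest result known to us is by Brázdil, Klaška, Kučera and Novotný [9]. They compute in polynomial time the large-capacity limit of the optimal running cost in *one-player* consumption systems. Our model includes the two-player version of these systems.

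Mean-payoff games on pushdown graphs are undecidable [11]. For one-counter energy games with fixed weights, winning sets are semilinear [1]; the proof builds on the theory of simulation for one-counter nets (see [15]). Comparing a solution with its translates, as we do, is also an idea used in [1]. Comon and Jurski [12] showed that iterated difference constraints are Presburger definable (see also [8]). These constraints are the one-player case of our inequalities, with fixed integer constants. The correspondence between mean-payoff games and max-plus inequalities is developed in [2].

We borrow three further ideas. The additive chains in Lemma 6 are adapted from the bounds on periods of sup-norm nonexpansive maps [19, 5, 18]; see [3] for that literature. Viewing the counter as a position in a word is standard for parametric one-counter systems [20]. Obtaining limits from semialgebraic descriptions follows Bewley and Kohlberg [4].

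**Structure of the paper.** Section 2 defines the games. Section 3 proves the structure theorem. Section 4 applies it to strategies, and Section 5 to values.

## 2 Preliminaries

**Game structures.** A game structure is a finite directed multigraph $G=(V,V_1,V_2,E,w)$ with an initial vertex $v_0$, in which player $\mathcal P_i$ owns the vertices of $V_i$. Every edge $e$ carries:

- an *update* $w_1(e)$ of the level $c$, which either adds an integer or is one of the resets $c:=0$ and $c:=B$;
- a *payoff* $w_2(e)\in\mathbb R$;
- a *guard*, which is a Boolean combination of tests $c\le d$ and $B-c\le d$ with $d\in\mathbb N$.

Let $\kappa\ge1$ bound the absolute values of the integers in guards and updates. For a capacity $B>2\kappa$, the *configurations* are the pairs $(v,c)$ with $0\le c\le B$. An edge is *enabled* if its guard holds and the updated level lies in $[0,B]$. We assume that every configuration has an enabled edge. All levels with $\kappa<c<B-\kappa$ enable the same edges.

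**Objectives.** Play starts in $(v_0,0)$. Player $\mathcal P_1$ maximizes, and $\mathcal P_2$ minimizes, the limit inferior of the average payoff. A finite mean-payoff game has a value, which is the same for the limit superior, and both players have optimal positional strategies [13]. We denote this value by $\mathrm{val}(B)$. Exchanging the players and negating $w_2$ negates the value, so statements about $\mathcal P_1$ transfer to $\mathcal P_2$.

**Strategies.** A positional strategy of $\mathcal P_i$ specifies a map $V_i\to E$ for each level. We view it as a word of length $B+1$ over the finite alphabet of such maps. It is *$K$-regular* if it has the form
$$x_1^{n_1}x_2^{n_2}\cdots x_K^{n_K}$$
for nonempty words $x_j$ of length at most $K$ and exponents $n_j\in\mathbb N$.

**Remark 1.** To impose an energy objective, send every move that would make the level negative to a sink whose payoff is lower than all others. A battery that discards excess energy is obtained by replacing overflowing moves with $c:=B$. The reloads of [9] are also resets to $B$.

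**Introductory examples.** The convergence of $\mathrm{val}(B)$ can have different rates.

**Example 2.** The example in [10] that requires infinite memory has two vertices, with loops of weights $(1,-1)$ and $(-1,1)$, joined in both directions by edges of weight $(0,-1)$. With capacity $B$, it is optimal to fill and empty the battery alternately, and $\mathrm{val}(B)=-1/(B+1)$.

For a two-player example, let $\mathcal P_1$ climb from level $0$ to a level $s$ of his choice, in unit steps of payoff $0$. Then $\mathcal P_2$ selects one of two ways to return to the start. The first is a descent at payoff $0$ followed by a single payoff $-1$. The second is a descent at payoff $-1$ per step followed by a round trip to $B$ at payoff $0$. The two means are $-1/(2s+O(1))$ and $-s/(2s+2B+O(1))$. Hence $\mathcal P_1$ should stop near $\sqrt B$, and $\mathrm{val}(B)\sim-1/(2\sqrt B)$.

## 3 Max-plus systems on an interval

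A *system* consists of a finite set $Q$ of *tracks* and finitely many *atoms*
$$u(q,s)\le\max_{1\le i\le j}\bigl(u(q_i,s+d_i)+c_i\bigr),\qquad d_i\in\{-1,0,1\},\quad c_i\in\mathbb R .$$
The expressions under the maximum are the *terms*, and the $c_i$ are the *constants*. A system has *size at most $k$* if it has at most $k$ tracks and at most $k$ terms in total.

Let $u:Q\times I\to\mathbb R$, where $I$ is a finite interval of integers, called *levels*. A pair $(q,s)$ is a *node*. It is *inner* if $s$ is not an end of $I$. At each inner level $s$, an atom has an *instance* with *head* $(q,s)$. In this instance, term $i$ points to the node $(q_i,s+d_i)$ and has *slack* $u(q_i,s+d_i)+c_i-u(q,s)$. A term is *tight* if its slack is $0$, and an instance is *tight* if its largest slack is $0$.

We call $u$ a *solution* if every instance has a term of nonnegative slack. A solution is *rigid* if every nonempty set $X$ of inner nodes is *blocked*: there is a tight instance with head in $X$, none of whose tight terms points into $X$. Equivalently, $u$ stops being a solution when a small positive constant is added on $X$.

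Write $\Delta_pu(s)=u(\cdot,s+2p)-2u(\cdot,s+p)+u(\cdot,s)\in\mathbb R^Q$. A *$p$-break* is a level $s$ at which this vector is defined and nonzero.

**Theorem 3.** *For every $k$ there are $p$ and $K$ such that every rigid solution of a system of size at most $k$ has at most $K$ $p$-breaks, whatever the constants and the interval.*

We first show that the breaks have density zero, and then that their number is bounded.

### 3.1 Basic properties

Rigidity is preserved by restriction to a subinterval and by translation. It is also preserved by positive scaling and by adding a function $(q,s)\mapsto g_q+as$, provided the constants are adjusted accordingly. These last two operations do not change the breaks.

We can also *group* $e$ consecutive levels into one, discarding an incomplete last block. This gives a rigid solution of a system of size at most $ek$, whose constants are copies of the old ones. Except near the end, its $p$-breaks are the blocks that contain $pe$-breaks of $u$.

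Finally, if $p$ divides $p'$, then $\Delta_{p'}u(s)$ is a linear combination of values of $\Delta_pu$ at levels in $[s,s+2p')$. Thus replacing $p$ by a fixed multiple increases the number of breaks by a bounded factor.

**Lemma 4.** *Let $u$ be a rigid solution.*

1. *Every node is joined to an end of $I$ by a path of tight terms.*
2. *For $j\ge1$, let $M_j(s)$ and $m_j(s)$ be the maximum and minimum over $q$ of $u(q,s+j)-u(q,s)$. On every interval, $M_j$ attains its maximum and $m_j$ its minimum at an end.*
3. *Choose some terms whose slack has a constant nonzero sign on $I$. Delete the negative ones, and delete the atoms containing the positive ones. If no remaining term joins $P\subseteq Q$ to its complement, then the restriction of $u$ to $P$ is a rigid solution of the remaining atoms on $P$.*

*Proof.* (1) Otherwise the nodes reachable by tight terms form an inner set that is not blocked.

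(2) Let $v$ be any solution on the same interval as $u$. Suppose that the set $X$ where $v-u$ is largest is inner. Take an instance blocking $X$, with head $y$. It has a term, pointing to some $z$, with $v(y)\le v(z)+c$. Since the instance is tight for $u$, we have $u(z)+c\le u(y)$. Hence $(v-u)(z)\ge(v-u)(y)$. Equality must hold, so $z\in X$ and the term is tight for $u$, a contradiction. Apply this to restrictions of $u$ and of its translate by $j$, in both orders.

(3) A negative term never satisfies an instance, and an instance with a positive term never blocks a set. ∎

**Lemma 5.** *For every $k$ there are $e,\Lambda\ge1$ with the following property. If $u$ is a rigid solution of a system of size at most $k$ with constants in $[-W,W]$, then $|u(q,s+e)-u(q,s)|\le\Lambda W$ for all $s$ at distance at least $2e$ from both ends.*

*Proof.* Let $I=[0,n]$, $L=(2k)^{2k}$ and $e=L!$. We may assume $n\ge2L$. Apply Lemma 4(1) to the windows $[0,L]$ and $[n-L,n]$. In each window, every node has a value within $k(L+1)W$ of that of one of the at most $2k$ nodes at the ends of the window.

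Label $s\in[0,L]$ by a choice of such end nodes for all $(q,s)$ and all $(q,n-L+s)$. There are at most $L$ labels, so two levels $s_0<s_0+j$ have the same label. Thus the increments over $j$ steps are bounded by $2k(L+1)W$ at both $s_0$ and $n-L+s_0$. By Lemma 4(2), the same bound holds on $[L,n-L]$. Since $j$ divides $e$, the claim follows. ∎

### 3.2 Breaks are sparse

**Lemma 6.** *Let $p=(k^k)!$ and $\delta>0$. Consider rigid solutions on $n$ levels of systems of size at most $k$, with all constants and all one-step increments in $[-1,1]$. The number of levels with $\|\Delta_pu(s)\|_\infty\ge\delta$ is $o(n)$, uniformly over these solutions.*

*Proof.* Suppose that there are arbitrarily long solutions, on the same set of tracks, in which a fraction at least $\eta>0$ of the levels have this property.

**A recurrent limit.** Encode each level by its increments $u(q,s+1)-u(q,s)\in[-1,1]$ and its differences $u(q,s)-u(r,s)\in[-\infty,+\infty]$. After arbitrary extension to $\mathbb Z$, each solution gives a point of a compact metrizable sequence space. Average the Dirac measures of its shifts over the levels of the solution, and take a weak limit $\mu$ of these averages.

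The measure $\mu$ is shift-invariant and gives mass at least $\eta$ to the closed set $\{\|\Delta_pu(0)\|_\infty\ge\delta\}$. By Poincaré's recurrence theorem, this set contains a point $\omega$ of the support of $\mu$ that is recurrent for both the shift and its inverse. Being in the support, $\omega$ is a limit of codes of rigid solutions on intervals that exhaust $\mathbb Z$.

Choose a track $q_0$ whose component of $\Delta_pu(0)$ is nonzero in $\omega$. Let $P$ be the set of tracks at finite distance from $q_0$ in $\omega$. Normalized at $(q_0,0)$, the restrictions to $P$ converge to a function $v:P\times\mathbb Z\to\mathbb R$. On each fixed interval the other tracks move infinitely far away, so Lemma 4(3) eventually applies. Hence the functions $M_j(s)$ and $m_j(s)$ of $v$ satisfy Lemma 4(2).

By recurrence, each value of $M_j$ is approached arbitrarily far to the left and to the right. Thus $M_j$ is constant in $s$, and so is $m_j$. The sequence $(M_j)$ is subadditive and $(m_j)$ is superadditive. Also by recurrence, the differences between tracks of $P$ are bounded along a sequence of levels $j\to\infty$, and so is $M_j-m_j$. Therefore
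$$a:=\lim_j M_j/j=\inf_j M_j/j=\sup_j m_j/j .$$

**The infimum is attained.** Call a track *extremal* on $[s,s']$ if it gains exactly $M_{s'-s}$ there. Colour each pair $s<s'$ in $[0,k^k]$ by an extremal track. There is a monochromatic path $s_0<\dots<s_k$. Otherwise, recording for each colour the length of the longest path ending at $s$ would give $k^k+1$ distinct vectors in $\{0,\dots,k-1\}^P$.

Put $j_i=s_i-s_{i-1}$. Consider multisets made of the steps $j_1,\dots,j_k$, using each index at least once. Call one *additive* if its sum $J$ satisfies $M_J=\sum M_{j_i}$, with multiplicities. The monochromatic path and subadditivity show that $\{j_1,\dots,j_k\}$ is additive.

Every additive multiset can be enlarged. Among the $k+1$ intervals $[s_i,s_i+J]$, two have a common extremal track $q$, say for $i<i'$. Split $[s_i,s_i+J]$ into the steps of the multiset, starting with $j_{i+1},\dots,j_{i'}$. Additivity forces $q$ to be extremal on each step. So $q$ gains $M_{j_{i+1}}+\dots+M_{j_{i'}}$ on $[s_i,s_{i'}]$, and then $M_J$ on $[s_{i'},s_{i'}+J]$. Adding these steps therefore gives another additive multiset.

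It follows that $a\ge\min_iM_{j_i}/j_i$, so $M_j=aj$ for some $j\le k^k$. The same argument applies to $m_j$. Thus $M_p\le ap\le m_p$ and $\Delta_pv=0$, contrary to the choice of $q_0$. ∎

We now pass from small second differences to exact equalities.

**Proposition 7.** *For every $k$ there is $p$ such that rigid solutions on $n$ levels of systems of size at most $k$ have $o(n)$ $p$-breaks, uniformly in the system and the solution.*

*Proof.* A *family* is given by tracks and atoms without their constants, together with a rational subspace $U$ in which the vector $c$ of constants must lie. We prove the statement for each family by induction on $\dim U$. This suffices, since finitely many families cover all systems of size at most $k$.

If $c=0$, Lemma 5 bounds the number of $e$-breaks. This settles dimension $0$. Otherwise scale so that $\|c\|_\infty=1$. Discard boundedly many levels at the ends and group levels so that the increments are bounded (Lemma 5). Apply Lemma 6 to a fixed rescaling, and group again by its period. Grouping changes neither $\dim U$ nor $\|c\|_\infty$. We may therefore assume that, for each $\delta>0$, all but $o(n)$ levels satisfy $\|\Delta_1u\|_\infty\le\delta$. Below, $O(\cdot)$ depends only on the family.

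Cut the interval into windows of $\ell$ levels, where $\ell$ and then $\delta$ will be chosen later. All but $o(n)$ levels lie in *calm* windows, on which $\|\Delta_1u\|_\infty\le\delta$.

In a calm window, the increments of a slack vary by at most $2\delta\ell$. So each slack is strictly monotone, or has a constant nonzero sign, or is bounded in absolute value by $\varepsilon=2\delta\ell^2$. Cut the window where the monotone slacks change sign. This gives $O(1)$ subwindows, covering all but $O(1)$ levels, on which every slack has a constant nonzero sign or is bounded by $\varepsilon$. By Lemma 4(3), on each subwindow $u$ splits into rigid solutions of connected subsystems in which all slacks are bounded by $\varepsilon$.

Consider one such subsystem, on a subwindow with two consecutive inner levels $s,s+1$. Subtracting the slacks at these levels shows that tracks joined by a term have increments within $O(\varepsilon)$ of each other. By connectedness, all increments at levels $s-1$ and $s$ are within $O(\varepsilon)$ of one number $a$. Put $g_q=u(q,s)$. A term with head track $q$, target track $r$ and displacement $d$ then has constant
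$$g_q-g_r-ad+O(\varepsilon).$$

The vectors $(g_q-g_r-ad)_{\text{terms}}$, for arbitrary $g$ and $a$, form a rational subspace. Let $T$ restrict $c$ to the subsystem and then project it onto the orthogonal complement of this subspace. We have $\|Tc\|_\infty=O(\varepsilon)$. Moreover, subtracting a suitable function $g'_q+a's$ turns our solution into a rigid solution with constants $Tc$ and the same breaks.

There are finitely many possible maps $T$, all rational. Those that are injective on $U$ are bounded away from zero on its unit sphere. Hence, once $\varepsilon$ is small enough, $\dim T(U)<\dim U$.

By induction, one $p$ works for all the finitely many families $T(U)$ of smaller dimension. It does not depend on $\ell$ or $\delta$. Given $\eta>0$, choose $\ell\ge p/\eta$ so large that solutions in these families on at most $\ell$ levels have at most $\eta\ell$ $p$-breaks. Then choose $\delta$ small enough for the dimension to drop. Each calm window contributes $O(\eta\ell)$ breaks, so the total is $O(\eta n)+o(n)$. As $\eta$ was arbitrary, this is $o(n)$. ∎

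### 3.3 Runs and chains

Fix $k$ and a nondecreasing function $f(n)=o(n)$. In this subsection, $u$ is a rigid solution on $[0,n]$ of a system of size at most $k$, and it has at most $f(\ell)$ $1$-breaks on every subinterval of $\ell$ levels. We say *break* for $1$-break and let $N$ be the number of breaks. The notation $O(\cdot)$ hides constants that depend only on $k$ and $f$.

The *slope* of a node $(q,s)$ with $s<n$ is $u(q,s+1)-u(q,s)$. A *run* is a track together with a maximal interval of levels on which its slope is constant. Each level lies in at most $k$ runs.

**Lemma 8.** *There are $h>2k^2$ and $m_0$, depending only on $k$ and $f$, such that the runs with at least $h$ levels have at most $m_0$ different slopes.*

*Proof.* If $h$ is large, any $h$ consecutive levels contain a long interval without breaks. There, each slack is affine in the level. So there is a subinterval of $2k+3$ levels on which every term is always tight or never tight. The tight terms join tracks of equal slope.

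By Lemma 4(1), the node of the run in the middle of this subinterval is joined to an end by a simple path of tight terms. This path visits some track at two different levels. Hence the slope of the run is a sum of at most $k(2k+3)$ constants, divided by a nonzero integer of absolute value at most $2k+2$. ∎

Call a run *long* if it has at least $h$ levels, and let $A$ be the set of slopes of long runs. For the rest of this subsection, assume that $u$ is *normalized*:

- all runs containing level $0$ or level $n-1$ are long;
- $\min A=0$ and $\max A=1$.

By Lemma 4(2), all slopes then lie in $[0,1]$. Let $\theta$ be the midpoint of a largest gap of $A$; this gap has length at least $1/m_0$. A node is *fast* if its slope exceeds $\theta$, and *slow* otherwise. A *switch* is a level $s$ at which some track changes between slow and fast from $s$ to $s+1$.

Our aim is to show that the switches concentrate near boundedly many levels. Say that two nodes are *in contact* if one is the head of an instance and a term with slack in $[-1,1]$ points to the other. A node is *$j$-steady* if its track has the same slope at that node and at the next $j-1$ levels. We write $x+i$ for the node $i$ levels after $x$ on the same track.

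**Lemma 9.** *From every $j$-steady node of slope $a$, a path of tight terms leads through $j$-steady nodes of slope $a$ to a node $x$ such that*

- *$x$ is on level $0$ or $n-j$, or*
- *some $x+i$ with $0\le i<j$ is in contact with a node of slope greater than $a$.*

*The same holds with "smaller" in place of "greater".*

*Proof.* Let $X$ be the set of nodes reachable by such paths, and suppose that it avoids levels $0$ and $n-j$. Take an instance blocking $X$, with head $x$. The translate of this instance by $j$ has a term of nonnegative slack. Let $\sigma(i)$ be the slack of this term in the translate by $i$, and let $z$ be its target for $i=0$. Then $\sigma(0)\le0\le\sigma(j)$.

For $0\le i<j$, the difference $\sigma(i+1)-\sigma(i)$ is the slope of $z+i$ minus $a$. If $\sigma$ vanishes identically, then $z\in X$ and the term is tight, which is impossible. Otherwise there is an $i$ with $\sigma(i)\le0\le\sigma(i+1)$ and $\sigma(i)<\sigma(i+1)$. Then $z+i$ has slope greater than $a$ and is in contact with $x+i$.

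For the second statement, take an instance blocking $X+j$ and translate it backwards. This gives a term with $\sigma(0)\ge0\ge\sigma(j)$, and the same argument applies. ∎

**Lemma 10.** *There is a set $\Omega\subset\mathbb R$ of size $O(1)$ with the following property. For every switch $s$ there are long runs $\rho_0,\dots,\rho_l$, with $l=O(1)$ and $u=a_it+b_i$ at each level $t$ of $\rho_i$, together with levels $t_1,\dots,t_l$ and numbers $\omega_1,\dots,\omega_l\in\Omega$, such that:*

1. *$a_0\le\dots\le a_l$, and each of $\rho_0,\rho_l$ contains level $0$ or $n-1$;*
2. *$t_i$ is within $O(N+1)$ of both $\rho_{i-1}$ and $\rho_i$, and*
$$(a_i-a_{i-1})t_i+b_i-b_{i-1}=\omega_i+O(N+1);\tag{1}$$
3. *for some index $i^*$, we have $t_{i^*}=s$ and $a_{i^*}-a_{i^*-1}\ge1/m_0$.*

*Proof.* Call two nodes *linked* if their levels differ by $O(N+1)$ and their values differ, up to $O(N+1)$, by a signed sum of $O(1)$ constants. Nodes in contact are linked. So are nodes on one track at distance $O(N+1)$. A composition of $O(1)$ links is a link. Two runs are linked if they contain linked nodes. We prove two facts, each of which also holds with the order of slopes reversed.

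**(a)** *Every node is linked to a node of a long run whose slope is at least as large.*

Repeated use of Lemma 9 with $j=1$ gives a path of contacts, with nondecreasing slopes, that ends on level $0$ or $n-1$. Stop it at its first node in a long run. There are at most $k(N+1)$ runs, so at most $kh(N+1)$ levels meet a short run. The stopped path therefore spans $O(N+1)$ levels. Shortcut it successively from the first to the last visit of each track. At most $2k$ links remain.

**(b)** *Every long run $\rho$ of slope $a$ starts a sequence of $O(1)$ long runs of slope $a$, consecutive ones being linked, whose last member contains level $0$ or $n-1$ or has a contact with a node of greater slope.*

Let $\rho$ have $j$ levels, the first being $t$. Apply Lemma 9 to its first node, taking a simple path. If the path ends before it gets $k$ levels away from $t$, it has $O(1)$ nodes and the run of its last node is as required.

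Otherwise, up to that moment the path visits $k+1$ different levels. So it visits one track at two different levels, at distance at most $k<j$. These two $j$-steady nodes lie in a single run $\rho'$. This run has slope $a$, is linked to $\rho$, and is strictly longer than $\rho$. It contains all levels of $\rho$ except for at most $k$ at one end.

Repeat with $\rho'$. If this second case occurred $k$ times, then, since $h>2k^2$, we would have $k+1$ distinct runs through a common level. This is impossible, so (b) holds.

Now start from the fast node of the switch. Apply (a), and then (b) and (a) alternately. Each round strictly increases the slope within $A$, so after at most $m_0$ rounds we reach a run containing an end level. Do the same from the slow node with decreasing slopes, and join the two sequences at the switch. The links give (1), with $\Omega$ a set of signed sums of $O(1)$ constants. The two runs joined at the switch have slopes in $A$ on opposite sides of $\theta$, which gives (3). ∎

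**Lemma 11.** *There is $C=O(1)$ such that no $C$ switches are pairwise more than $C(N+1)$ apart.*

*Proof.* Suppose that there are $C$ such switches, and take a chain from Lemma 10 for each. Let $M>2k$ be a constant. If $C$ is large enough, the pigeonhole principle gives $M$ of these chains such that:

- they have the same $l$, $i^*$ and $\omega_1,\dots,\omega_l$;
- at each position $i$, their runs $\rho_i$ are either all equal or pairwise distinct.

Call a position of the first kind *constant*. Positions $0$ and $l$ are constant, since at most $2k$ runs contain an end level. Let $\alpha<i^*\le\beta$ be the constant positions nearest to $i^*$ on the two sides. Summing (1) over $\alpha<i\le\beta$ gives
$$(a_\beta-a_\alpha)\,\bar t+b_\beta-b_\alpha=\sum_{\alpha<i\le\beta}\omega_i+O(N+1),$$
where $\bar t$ is a convex combination of $t_{\alpha+1},\dots,t_\beta$. As $a_\beta-a_\alpha\ge1/m_0$, the number $\bar t$ is within $D$ of a number $t^*$ common to all $M$ chains. Here $D=O(N+1)$ is a positive integer that does not depend on $C$ or $M$. We take it to bound also the distances in Lemma 10(2).

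For each chain, let $J$ be the smallest interval containing $t_{\alpha+1},\dots,t_\beta$. It contains both $\bar t$ and the switch. The runs $\rho_{\alpha+1},\dots,\rho_{\beta-1}$ cover all but at most $2lD$ of its levels.

Let $J_+$ consist of the $4lD$ levels following $t^*+D$, and $J_-$ of the $4lD$ levels preceding $t^*-D$. If $C$ is large, all but one of the switches are so far from $t^*$ that $J$ contains $J_+$ or $J_-$. For each such chain, a run at a nonconstant position covers at least $2D$ levels of $J_+\cup J_-$.

At a fixed nonconstant position the runs are distinct, and each level lies in at most $k$ runs. So each position accounts for at most $k\cdot8lD/(2D)=4kl$ chains. Hence $M\le4kl^2+1$, a contradiction for large $M$. ∎

### 3.4 Proof of Theorem 3

Group levels by the period of Proposition 7. That proposition applies to every subinterval, so we are in the setting of Section 3.3 for some new $k$ and some $f$. It remains to bound the number $N$ of $1$-breaks.

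We show by induction on $m\le m_0$ that $N\le K_m$, for a constant $K_m$, whenever the long runs have at most $m$ slopes. By sparsity, there are $h$ consecutive levels without breaks within bounded distance of each end, unless the whole interval has bounded length. After discarding $O(1)$ levels, we may thus assume that all runs through the end levels are long.

If $|A|=1$, Lemma 4(2) shows that all slopes are equal, and there is no break. Otherwise, subtract a linear function and rescale to normalize $u$.

By Lemma 11, all switches lie in at most $C$ windows of $2C(N+1)+1$ levels. On each of the at most $C+1$ remaining intervals, every track is always fast or always slow. The slack of a term joining a fast and a slow track is then strictly monotone. After $O(1)$ further cuts, Lemma 4(3) splits $u$ into a fast and a slow rigid solution, one of which may be empty.

Both parts inherit the bound $f$. Each has at most $m-1$ slopes on long runs, because $0$ is slow and $1$ is fast. Therefore
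$$N\le C\,f\bigl(2C(N+1)+O(1)\bigr)+O(K_{m-1}+1).$$
Since $f(n)=o(n)$, this bounds $N$. ∎

## 4 Optimal strategies

**Theorem 12.** *For every game structure there is $K$, depending only on $|V|$, $|E|$ and $\kappa$, with the following property. For all real payoffs $w_2$ and all capacities $B>2\kappa$, both players have $K$-regular strategies that are optimal from $(v_0,0)$.*

*Proof.* It suffices to treat $\mathcal P_1$. Subtract $\mathrm{val}(B)$ from all payoffs, so that the value is $0$. Let $W$ be the largest absolute payoff, $n$ the number of configurations, and $M=2nW+1$.

Let $\Phi$ be the set of functions $\varphi$ from configurations to $[0,M]$ that satisfy
$$\varphi(x)\le\max\Bigl(0,\ \operatorname*{opt}_{x\xrightarrow{e}x'}\bigl(w_2(e)+\varphi(x')\bigr)\Bigr)\tag{2}$$
at every configuration $x$. Here $\operatorname{opt}$ is the maximum over enabled edges if $\mathcal P_1$ owns $x$, and the minimum otherwise. The set $\Phi$ is nonempty, compact and closed under pointwise maxima. Let $\varphi$ be its greatest element.

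Fix an optimal positional strategy $\tau$ of $\mathcal P_1$. Every cycle reachable under $\tau$ has nonnegative weight. To a configuration reachable under $\tau$, assign $M$ plus the least weight of a finite, possibly empty, path from it consistent with $\tau$. Assign $0$ to all other configurations. This function belongs to $\Phi$, so $\varphi(v_0,0)\ge M-nW>nW$.

Let $\sigma$ choose the first edge, in a fixed order, that maximizes $w_2(e)+\varphi(x')$. While $\varphi$ is positive, each move consistent with $\sigma$ satisfies $\varphi(x)\le w_2(e)+\varphi(x')$, and so lowers $\varphi$ by at most $W$. Every configuration reachable under $\sigma$ is reachable in fewer than $n$ moves, so $\varphi$ is positive there. Thus all reachable cycles have nonnegative weight, and $\sigma$ is optimal.

It remains to show that $\sigma$ is regular. Group the levels $\kappa<c<B-\kappa$ into blocks of $\kappa$ levels. Add a track $o$ with value $0$ and atom $u(o,s)\le u(o,s-1)$. On inner blocks, (2) and the bound $\varphi\le M$ are then atoms:

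- a minimum in (2) gives one atom for each edge;
- the numbers $0$ and $M$ are the terms $u(o,s)$ and $u(o,s)+M$;
- a reset edge $e$ to $x'$ gives the term $u(o,s)+\bigl(w_2(e)+\varphi(x')\bigr)$, whose constant does not depend on $s$.

The size of this system is bounded in terms of $|V|$, $|E|$ and $\kappa$.

The solution given by $\varphi$ is rigid. A set of inner nodes that meets the track $o$ is blocked at its first node on that track. If any other nonempty inner set were unblocked, raising $\varphi$ slightly on it would give a greater element of $\Phi$.

By Theorem 3, apart from boundedly many levels, $[0,B]$ splits into boundedly many intervals on which every function $w_2(e)+\varphi(x')$ is affine along each residue class modulo $p\kappa$. The comparison between two affine functions changes at most twice. So $\sigma$ has period $p\kappa$ on each of boundedly many intervals, which proves the theorem. ∎

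## 5 Large capacities

From now on, payoffs are rational. An algebraic number is represented by an integer polynomial and an isolating interval.

**Theorem 13.** *Given a game structure with rational payoffs, one can compute an integer $P\ge1$ and real algebraic numbers $\lambda_0,\dots,\lambda_{P-1}$ such that, for some $\gamma>0$,*
$$\mathrm{val}(B)=\lambda_{B\bmod P}+O(B^{-\gamma}).$$
*Moreover, for every rational $\nu$, the set of capacities with $\mathrm{val}(B)\ge\nu$ is effectively ultimately periodic.*

Residue classes are unavoidable, since a game can determine the parity of $B$.

**Theorem 14.** *Every real algebraic number of degree $d$ equals $\lim_{B\to\infty}\mathrm{val}(B)$ for a game structure with $O(d^2)$ vertices and rational payoffs. Updates in $\{-1,0,1\}$ and the tests $c=0$ and $c=B$ suffice.*

We use the following classical facts.

- A language of finite words definable in monadic second-order logic (MSO) is effectively regular (Büchi, Elgot, Trakhtenbrot). Its set of letter-count vectors is effectively semilinear (Parikh).
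- The semilinear sets are effectively the Presburger-definable sets (Ginsburg and Spanier).
- For an integer matrix $H$, there is a computable finite set $\mathcal G\subseteq\ker H$ of integer vectors such that every integer vector of $\ker H$ is a sum of elements of $\mathcal G$ lying in its own orthant [14].
- A real number definable without parameters in the ordered field of reals is algebraic and computable from its definition. A positive semialgebraic function of one variable with limit inferior $0$ at infinity is $O(x^{-\gamma})$ for some $\gamma>0$ [6].

### 5.1 The payoff of a regular strategy

Scale the payoffs to integers, and let $W$ bound their absolute values. A *pattern* is a tuple of nonempty words $x_1,\dots,x_K$ over the strategy alphabet of $\mathcal P_1$. For $n\in\mathbb N^K$, put $\sigma_n=x_1^{n_1}\cdots x_K^{n_K}$ and $B(n)=|\sigma_n|-1$. Call $n$ *legal* if $B(n)>2\kappa$ and $\sigma_n$ prescribes only enabled edges. In that case, let $g(n)$ be the mean payoff that $\sigma_n$ guarantees.

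**Proposition 15.** *From a pattern one can compute finitely many affine maps $y\mapsto n(y)$, each defined on some $\mathbb N^d$, whose images together form the set of legal vectors. For each map one can compute finitely many affine functions $S_i,L_i$ such that, for all $y\in\mathbb N^d$,*
$$g(n(y))=\min_i\frac{S_i(y)}{L_i(y)},\qquad L_i(y)\ge1,\qquad |S_i(y)|\le WL_i(y).$$
*Furthermore, $B(n(y))=\beta_0+\sum_j\beta_jy_j$, where the $\beta_j$ with $j\ge1$ are positive integers.*

*Proof.* The number $g(n)$ is the least mean of a simple cycle of configurations reachable under $\sigma_n$. Let $Z$ be the set of triples $(n,S,L)$ such that $n$ is legal and some such cycle has weight $S$ and length $L$.

Annotate each position of $\sigma_n$ with the index of its factor and with the edges that the cycle takes from that level. Guards, moves, reachability and being a simple cycle are MSO-definable on such words. The triple $(n,S,L)$ is a linear function of the letter counts. Hence $Z$ is effectively semilinear.

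Consider one linear component of $Z$. Its points over $n$ are parametrized by the nonnegative integer solutions $z$ of a system $Hz=n-n^0$. Let $\mathcal G$ be the set associated with $H$ above. A solution $z$ minimizes $S-tL$ if and only if no step in $\mathcal G$ leads to a solution with a smaller value. So the set of minimizers depends on $t$ only through the signs of finitely many affine functions of $t$ with integer coefficients. A computable finite set $T$ of rationals realizes all these sign patterns.

When $t$ is the least ratio $S/L$ over $n$ in this component, the minimizers of $S-tL$ are exactly the points attaining that ratio. Hence the same is true for some $t\in T$.

For each component and each $t\in T$, select the pair $(S,L)$ that minimizes $S-tL$, breaking ties by the least $L$. This gives finitely many partial Presburger functions of $n$, and $g(n)$ is the least ratio among those that are defined. Split the legal vectors according to which functions are defined, and decompose the joint graph of these functions into linear sets.

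This gives the required parametrizations. A period vector whose $n$-part is zero is itself zero, since the other coordinates are functions of $n$, and it can be dropped. Thus $\beta_j>0$ for $j\ge1$. ∎

A *certificate* for $\mathcal P_1$ consists of a pattern, one of its parametrizations, a nonempty set $J$ of coordinates of $y$, and values in $\mathbb N$ for the other coordinates. The capacity then has the form $B(y)=B_0+\sum_{j\in J}\beta_jy_j$. The *progression* of the certificate is the class of $B_0$ modulo $\gcd_{j\in J}\beta_j$.

The inequalities of Proposition 15 show that the coefficients of $L_i$ are nonnegative, and that a variable absent from $L_i$ is absent from $S_i$. So $\hat g=\min_iS_i/L_i$ is defined and bounded on all real $y\in[0,\infty)^J$. The *worth* of the certificate is
$$\lambda=\limsup_{\min_{j\in J}y_j\to\infty}\hat g(y),$$
where $y$ ranges over real vectors. This number is definable in the field of reals, so it is algebraic and computable.

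**Lemma 16.** *For every certificate of worth $\lambda$ there is $\gamma>0$ such that $\mathrm{val}(B)\ge\lambda-O(B^{-\gamma})$ along its progression.*

*Proof.* For real $B>B_0$, let $\varepsilon(B)$ be the infimum of the $\varepsilon>0$ for which some real $y$ satisfies
$$B(y)=B,\qquad \min_{j\in J}y_j\ge1/\varepsilon,\qquad \hat g(y)\ge\lambda-\varepsilon .$$
This function is positive and semialgebraic. Its limit inferior at infinity is $0$, by the definition of $\lambda$. Hence $\varepsilon(B)=O(B^{-\gamma})$.

For a large $B$ in the progression, take such a $y$ with $\varepsilon=2\varepsilon(B)$, and round it down. The loss in capacity is a bounded multiple of $\gcd_{j\in J}\beta_j$, so a bounded integer correction restores it. We obtain $y'\in\mathbb N^J$ with $B(y')=B$ and $\|y'-y\|_\infty=O(1)$.

If $L_i$ involves no variable of $J$, its ratio does not change. Otherwise $L_i(y)$ is at least of order $1/\varepsilon$, and its ratio changes by $O(\varepsilon)$. The strategy associated with $y'$ therefore guarantees $\lambda-O(\varepsilon)$. ∎

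Certificates for $\mathcal P_2$ are defined symmetrically. Their worths are upper bounds on the value in the same sense.

### 5.2 Proof of Theorem 13

Let $K$ be given by Theorem 12. There are finitely many patterns with $K$ words of length at most $K$. Let $P$ be a common multiple of all the coefficients $\beta_j$, $j\ge1$, in their parametrizations, for both players.

Fix a residue $r$ modulo $P$. Choose capacities in this class along which the value tends to its limit superior $\lambda^+$ over the class, and choose optimal $K$-regular strategies of $\mathcal P_1$ for them. Pass to a subsequence on which the pattern and the parametrization are fixed, and each coordinate of $y$ is constant or tends to infinity. At least one coordinate tends to infinity.

This defines a certificate of worth $\lambda\ge\lambda^+$. Its progression contains the whole class $r$, by the choice of $P$. By Lemma 16, the limit inferior of the value over the class is at least $\lambda$. So the limit $\lambda_r$ exists and equals $\lambda$, which is algebraic. The symmetric argument gives a certificate for $\mathcal P_2$ of the same worth. The two applications of Lemma 16 give the rate of convergence.

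To compute the limits, we do not need to know $K$. Enumerate integers $P$ and finite collections of certificates for both players. Stop when every class modulo $P$ is contained in the progressions of two certificates, one for each player, that have equal worths. This condition is decidable. Lemma 16 shows that the common worths are then the limits, and the preceding paragraphs show that the enumeration stops.

Finally, fix a rational $\nu$. For each $K$, Proposition 15 gives Presburger formulas for two sets of capacities. In the first, $\mathcal P_1$ has a $K$-regular strategy guaranteeing at least $\nu$. In the second, $\mathcal P_2$ has one guaranteeing less than $\nu$. These sets are disjoint, and by Theorem 12 they cover all $B>2\kappa$ once $K$ is large enough. Increase $K$ until they do. The first set is then $\{B>2\kappa:\mathrm{val}(B)\ge\nu\}$. ∎

### 5.3 Proof of Theorem 14

The construction makes the players evaluate a polynomial by de Casteljau's algorithm, at a point that is the value of the game itself.

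**The polynomial.** Let $\lambda$ have minimal polynomial $F$ of degree $d$. For a small rational $h>0$, choose a rational $r$ such that $\lambda=r+ht_0$ with $t_0\in(1/3,2/3)$. Since $\lambda$ is a simple root, we can put
$$R(t)=-(d+2)\,\frac{F(r+ht)}{hF'(r)} .$$
The linear coefficient of $R$ is $-(d+2)$, and its higher coefficients are $O(h)$. For small $h$, it is strictly decreasing on $[0,1]$ and vanishes at $t_0$. Write
$$R(t)+2t=\sum_{i=0}^d y_i\binom di t^i(1-t)^{d-i},\qquad y_i\in\mathbb Q .$$
For an affine polynomial of slope $-d$, consecutive coefficients in this basis decrease by exactly $1$. So for small $h$ we have $0\le y_i-y_{i+1}\le2$.

**The game.** There is a stage $(i,j)$ for all $0\le i\le j\le d$. Each stage is entered at level $0$, and play starts in stage $(0,0)$.

In a stage with $j<d$, player $\mathcal P_1$ climbs in unit steps of payoff $0$ and stops at a level of his choice. Then $\mathcal P_2$ chooses one of two descents to level $0$. The first has payoff $0$ per step and leads to stage $(i,j+1)$. The second has payoff $2$ per step and leads to stage $(i+1,j+1)$.

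Stage $(i,d)$ is a forced round trip to level $B$, with payoff $y_i/2$ per step, after which play returns to stage $(0,0)$. All connecting edges have payoff $0$.

**Its value.** Fix $t\in(0,1)$ and subtract $t$ from every payoff. By backward induction, the minimax total payoff from stage $(i,j)$ until the next return to $(0,0)$ is $B\,Y_{i,j}+O(1)$. Here $Y_{i,d}=y_i-2t$, and for $j<d$,
$$Y_{i,j}=\max_{0\le x\le1}\min\bigl(Y_{i,j+1}-2tx,\ \ Y_{i+1,j+1}+2(1-t)x\bigr),$$
where $xB$ is the level at which $\mathcal P_1$ stops.

If $Y_{i,j+1}-Y_{i+1,j+1}\in[0,2]$, the maximum is attained when $x$ is half this difference. Then
$$Y_{i,j}=(1-t)\,Y_{i,j+1}+t\,Y_{i+1,j+1}.$$
Consecutive differences in row $j$ are thus convex combinations of those in row $j+1$, and they remain in $[0,2]$. The recurrence therefore holds in every row, and $Y_{0,0}=R(t)$.

If $t<t_0$, then for large $B$ player $\mathcal P_1$ can make every round have positive total payoff. Rounds have bounded length for fixed $B$, so $\mathrm{val}(B)\ge t$. If $t>t_0$, player $\mathcal P_2$ similarly ensures $\mathrm{val}(B)\le t$. Hence $\mathrm{val}(B)\to t_0$. Replacing $w_2$ by $r+hw_2$ gives the limit $\lambda$. ∎
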